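# Optimal Inference in Regression Discontinuity Designs with High-Dimensional Covariates: Efficiency Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision a large set of covariates can add to honest inference in a sharp regression discontinuity design, when the conditional mean of each observed variable has a bounded second derivative. We derive the efficiency bound over all confidence intervals and construct a feasible interval that attains it, exactly in the one-sided case and up to about four percent for two-sided 95% intervals. No sparsity or restricted eigenvalue condition is needed. The only restriction on the number $p$ of covariates is $\log p=o(n)$, and this restriction is necessary. We then show that the customary approach, which bounds the curvature of the covariate-adjusted outcome, has a sharp limit. It works when the number of relevant covariates is of smaller order than $\sqrt{n/\log p}$, while above that order our lower bound applies to it as well. Finally, we allow $q$ unidentified covariates to be arbitrary, for example to jump at the cutoff. The cost lies between that of deleting $q$ covariates and that of deleting a constant multiple of $q$, with no penalty for searching among the $p$ candidates.

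## 1 Introduction

In a regression discontinuity (RD) design, a treatment effect is estimated from the few observations that lie near an assignment cutoff. Precision is therefore scarce, and researchers routinely try to improve it with predetermined covariates (Calonico et al., 2019). Administrative records and dictionaries of transformations can supply thousands of them.

Kreiß and Rothe (2023) propose selecting covariates with a localized Lasso and adding the selected ones to a local linear regression. They prove asymptotic normality under approximate sparsity, restricted eigenvalue conditions, and smoothness of each covariate's conditional mean. Their discussion leaves three issues open.

First, they conjecture that a form of optimality survives without sparsity, and note that a non-sparse theory is missing. Second, they observe that the smoothing biases of $s$ covariates can add up to $\sqrt s$ times the usual bias. For bias-aware inference they take a curvature bound on the *adjusted* outcome as given, although the adjustment coefficients are unknown. Third, a covariate that jumps at the cutoff can make their estimator inconsistent. They suggest balance tests, without a coverage guarantee.

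In this paper, we address all three issues in one model, where the outcome and each covariate have conditional means with bounded second derivatives.

1. **The efficiency bound (Theorem 1).** We find the shortest possible honest confidence intervals for an arbitrary covariance structure. A feasible interval performs as well as if this structure were known, whenever $\log p=o(n)$. No procedure does so for larger $p$.
2. **The limit of the customary approach (Theorem 2).** A curvature bound on the adjusted outcome can be fully exploited under $s$-sparsity if $s^2\log p/n\to0$. If $s^2\log p/n\to\infty$, our lower bound remains valid however small that curvature bound is.
3. **Invalid covariates (Theorem 3).** If $q$ unknown covariates may violate every assumption, the efficient length lies between the bounds obtained by deleting the $q$ and the $Kq$ most useful covariates. The constant $K$ does not depend on $n$, $p$, $q$ or the covariance structure.

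Theorems 1 and 3 rest on one fact. Every covariate brings its own smoothing bias, so honesty itself imposes an $\ell_1$ penalty that does not vanish asymptotically. As a consequence, a nearly optimal estimator can always be built from a number of covariates that is bounded independently of $p$.

The closest theoretical work is Armstrong and Kolesár (2018, Appendix B.1). They write down a Gaussian RD model with known covariance and separate smoothness classes for the outcome and the covariates. They note that their general theory applies, and then proceed with a bound on the adjusted outcome. For known covariance, our lower bound follows their approach and that of Donoho (1994) and Donoho and Low (1992), and our weights are optimized numerically as in Imbens and Wager (2019). What is new is the dimension-free reduction, attainment with unknown covariance in exponential dimension, and Theorems 2 and 3.

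Armstrong and Kolesár (2021) show that coordinatewise misspecification of a fixed number of moments leads to a Lasso-type problem. Armstrong, Kolesár and Kwon (2020) study bias-aware inference under an assumed bound on regression coefficients, which we do not impose. Within the RD literature, Arai, Otsu and Seo (2021) also rely on sparsity. Noack, Olma and Rothe (2026) use cross-fitting and minimize variance within a class of adjustments, assuming that essentially every function of the covariates has a smooth conditional mean. Ma, Sasaki and Yu (2026) study reweighting with a fixed number of covariates.

Section 2 describes the setup and the method. Section 3 contains the assumptions and results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup and Method

### 2.1 Setup and Preliminaries

We observe $n$ independent copies of $(Y,X,Z)$, where $Y$ is the outcome, $X$ is the running variable, and $Z\in\mathbb R^p$ collects $p=p_n\ge1$ covariates. The treatment is $T=\mathbb 1(X\ge0)$, and $D\in\{+,-\}$ denotes the sign of $X$. We stack $W=(Y,Z^\top)^\top$ and index its coordinates by $k=0,\dots,p$, so that coordinate $0$ is the outcome.

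Let $\mu(x)=\mathbb E(W|X=x)$ and $\Sigma(x)=\operatorname{Var}(W|X=x)$. Write $\Sigma=(\Sigma_+,\Sigma_-)$ for the one-sided limits of $\Sigma(x)$ at zero. The parameter of interest is
$$\tau=\mu_0(0+)-\mu_0(0-).$$

The researcher specifies constants $M_0,\dots,M_p$ such that $|\mu_k''|\le M_k$ on both sides of the cutoff. The covariate means $\mu_1,\dots,\mu_p$ are continuous at zero. For $a\in\mathbb R^{1+p}$ and $d\in\{+,-\}$, put
$$|a|_M=\sum_{k=0}^pM_k|a_k|,\qquad |a|_d=(a^\top\Sigma_da)^{1/2}.$$

Fix $\alpha\in(0,1/2)$. Intervals $\mathcal C_n$ are *honest* over classes of distributions $\mathcal P_n$ if $\liminf_n\inf_{P\in\mathcal P_n}P(\tau\in\mathcal C_n)\ge1-\alpha$. We write $z_\beta$ for standard normal quantiles, and $\operatorname{cv}_\alpha(B,S)$ for the $1-\alpha$ quantile of $|\mathcal N(B,S^2)|$. The latter is nondecreasing in $B\ge0$ and in $S\ge0$.

### 2.2 Proposed Method

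Set
$$h=n^{-1/5},\qquad b=(\log(2p)/n)^{1/6},\qquad L=b^{-1/10},$$
and call $\{i:|X_i|\le Lh\}$ the *window*. The window only limits the search, since the effective bandwidths are chosen by optimization.

An *array* $a=(a_i)$ assigns a vector $a_i\in\mathbb R^{1+p}$ to each observation in the window and defines the estimator $\hat\tau(a)=\sum_ia_i^\top W_i$. The array is *feasible* if $\max_i|a_i|_1\le L/(nh)$ and
$$\sum_ia_i=0,\qquad\sum_iT_ia_{i0}=1,\qquad\sum_iT_iX_ia_i=\sum_i(1-T_i)X_ia_i=0.\tag{2.1}$$
Under (2.1), Taylor's formula with integral remainder gives
$$\Big|\sum_ia_i^\top\mu(X_i)-\tau\Big|\le\hat B(a):=\sum_{d=\pm}\int_0^\infty\Big|\sum_{i:D_i=d}a_i(|X_i|-x)_+\Big|_M\,dx.\tag{2.2}$$

Let $\mathcal R(B,S)$ be a criterion that is continuous, nondecreasing in both arguments, and homogeneous of degree one. The procedure has two steps.

1. Let $\hat\Sigma_\pm$ be the sample covariance matrix of the $W_i$ with $Lh<\pm X_i\le b$, and put $\hat S(a)^2=\sum_ia_i^\top\hat\Sigma_{D_i}a_i$.
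2. Let $\hat a$ minimize $\mathcal R(\hat B(a),\hat S(a))$ over feasible arrays. With $\hat\tau,\hat B,\hat S$ evaluated at $\hat a$, report
$$\hat\tau\pm\operatorname{cv}_\alpha(\hat B,\hat S)\qquad\text{or}\qquad[\hat\tau-\hat B-z_{1-\alpha}\hat S,\infty).\tag{2.3}$$

If a step is not defined, report $\mathbb R$. For the two-sided interval we take $\mathcal R=\operatorname{cv}_\alpha$. A one-sided interval $[\hat c,\infty)$ is judged by the $\beta$ quantile of its *excess length* $\tau-\hat c$, for a fixed $\beta\in(\alpha,1)$. In that case we take $\mathcal R=2B+zS$ with $z=z_{1-\alpha}+z_\beta$.

Both $\hat B$ and $\hat S$ are seminorms, so tracing out the trade-off between them is a convex problem. Its Lagrangian $\hat S^2+\lambda\hat B$ is a Lasso criterion in which the coefficient of each variable is a function. Every covariate thus receives its own kernel and bandwidth.

Now suppose that up to $q\ge1$ covariates may be invalid. Fix an integer $N>\max\{4,1/\alpha\}$. Consider families of feasible arrays $a^1,\dots,a^{Nq}$ such that no covariate has nonzero weight in more than one array, and
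$$\hat S(a^j-a^l)\le\hat S(a^l)/N^2\quad\text{for all }j,l.\tag{2.4}$$
With $\bar B=\max_j\hat B(a^j)$ and $\bar S=\max_j\hat S(a^j)$, choose the family that minimizes
$$\mathcal R_N(\bar B,\bar S)=\operatorname{cv}_{\alpha-1/N}(\bar B,\bar S)+13(\bar B+\bar S)/N.$$
Discard the $2q$ largest and the $2q$ smallest of the estimates $\hat\tau(a^j)$. Let $\hat\tau_{\rm trim}$ be the average of the rest, and report
$$\hat\tau_{\rm trim}\pm\mathcal R_N(\bar B,\bar S).\tag{2.5}$$

### 2.3 Overview of Main Result

Let $\mathcal F$ be the space of pairs $F=(F_+,F_-)$ of smooth functions $[0,\infty)\to\mathbb R^{1+p}$ with bounded support, such that $F_\pm(0)=0$ and $F_+'(0)=F_-'(0)$. Write $F'(0)$ for the common derivative, and let $\mathcal F_1$ be the subset on which its outcome coordinate equals $-1$. Define
$$B(F)=\sum_{d=\pm}\int_0^\infty|F_d(u)|_M\,du,\qquad S(F)^2=\sum_{d=\pm}\int_0^\infty|F_d''(u)|_d^2\,du.$$

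One should think of $\pm F_\pm''$ as a vector of equivalent kernels. At bandwidth $h$, the worst-case bias is about $h^2B(F)$ and the variance is about $S(F)^2/(nhf_X(0))$, where $f_X$ is the density of $X$. Our main result is that the efficient length of an honest interval is a universal multiple of $H(\Sigma)\rho_n$, where
$$H(\Sigma)=\inf_{F\in\mathcal F_1}B(F)^{1/5}S(F)^{4/5},\qquad\rho_n=(nf_X(0))^{-2/5}.$$

We write $H(\Sigma,J)$ for the same infimum when only the covariates in $J$ may be used. We write $H_*$ for its value with no covariates, $M_0=1$ and unit variances.

## 3 Theoretical Analysis

### 3.1 Assumptions

Throughout, $X$ has a fixed density $f_X$ on $[-1,1]$ that is continuous and positive at zero. We fix a constant $\Lambda\ge2$ with $1/\Lambda\le M_k\le\Lambda$ for all $k$.

**Assumption (D):** (Differentiability). *On each side of the cutoff, every $\mu_k$ has a derivative that is bounded by $\Lambda$ and Lipschitz with constant $M_k$. For $k\ge1$, $\mu_k$ is continuous at zero.*

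This is the second-derivative class that is standard in bias-aware inference, imposed on each observed variable. It is analogous to the uniform bounds on first and second derivatives in Kreiß and Rothe (2023). Unlike them, we do not bound third derivatives.

**Assumption (TB):** (Tail Behavior). *The errors $U=W-\mu(X)$ satisfy $\mathbb E(e^{tU_k}|X)\le e^{\Lambda t^2/2}$ for all $t$ and $k$. Each entry of $\Sigma(x)-\Sigma_\pm$ is at most $\Lambda|x|$ in absolute value for $\pm x>0$.*

**Assumption (CV):** (Covariance). *The diagonal entries of $\Sigma_\pm$ are at most $\Lambda$. For all $a\in\mathbb R^{1+p}$, we have $a_0^2\le\Lambda|a|_\pm^2$ and $|a|_\pm^2\le\Lambda|a|_\mp^2$.*

The first inequality says that the covariates do not predict the outcome perfectly. The second then holds automatically, with a larger constant, if $\operatorname{Var}(Z|X=x)$ is continuous at the cutoff. The covariates may be collinear or have a factor structure, and their regression coefficients are unrestricted.

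We call a pair $\Sigma$ *admissible* if it satisfies (CV). Let $\mathcal P_n$ be the class of distributions satisfying all three assumptions. Let $\mathcal G(\Sigma)\subset\mathcal P_n$ contain those with $W|X\sim\mathcal N(\mu(X),\Sigma_D)$, and let $P^0_\Sigma$ be its member with $\mu=0$.

### 3.2 Main Result and Discussion

With $\xi_0$ standard normal, define the universal constants
$$c(\delta)=5(\delta/4)^{4/5},\qquad\bar\ell=2\inf_{t>0}\operatorname{cv}_\alpha(t^2,t^{-1/2}),\qquad\underline\ell=2\,\mathbb E\,c\big((z_{1-\alpha}-\xi_0)_+\big).$$
For $\alpha=0.05$ we have $\underline\ell/\bar\ell\approx0.96$. The same gap arises without covariates (Armstrong and Kolesár, 2018).

We say that $\mathcal C_n$ has *asymptotic length at least* $\ell_n$ under $P_n$ if
$$\sup_{A>0}\liminf_n\mathbb E_{P_n}\min\{|\mathcal C_n|/\ell_n,A\}\ge1.$$
This bounds the expected length from below, and it also rules out smaller upper bounds in probability.

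**Theorem 1.**

*(a) Suppose that $\log p=o(n)$. The intervals (2.3) are honest over $\mathcal P_n$. Along any sequence $P_n\in\mathcal P_n$ with covariance pairs $\Sigma_n$, the two-sided interval has length at most*
$$(\bar\ell+o_P(1))\,H(\Sigma_n)\rho_n,$$
*and the $\beta$ quantile of the one-sided interval's excess length is at most*
$$(2c(z/2)+o(1))\,H(\Sigma_n)\rho_n.\tag{3.1}$$

*(b) Let $\Sigma_n$ be any sequence of admissible pairs, known to the researcher. For every one-sided interval that is honest over $\mathcal G(\Sigma_n)$, the supremum over $\mathcal G(\Sigma_n)$ of the $\beta$ quantile of excess length is at least $(2c(z/2)-o(1))H(\Sigma_n)\rho_n$. Every interval that is honest over $\mathcal G(\Sigma_n)$ has asymptotic length at least $\underline\ell H(\Sigma_n)\rho_n$ under $P^0_{\Sigma_n}$.*

*(c) If $\limsup_n(\log p)/n>0$, then no one-sided interval is honest over $\mathcal P_n$ and satisfies (3.1) along all sequences $P_n\in\mathcal P_n$.*

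The two-sided lower bound holds at a distribution whose conditional means are all zero. Estimating the constants $M_k$ from the data therefore cannot circumvent it.

**Remark 3.1** (Role of Sparsity). Lemma A.1 shows that for each $\varepsilon>0$ there is a number $K$, depending only on $\varepsilon$ and $\Lambda$, with
$$\min_{|J|\le K}H(\Sigma,J)\le H(\Sigma)+\varepsilon$$
for every $p$ and every admissible $\Sigma$. A bounded number of covariates is thus nearly optimal among *all* procedures. The conjecture of Kreiß and Rothe (2023) concerns the variance of the post-Lasso estimator, and we do not prove it as stated. Example 1 below shows that, without sparsity, minimizing variance can be arbitrarily inefficient for honest inference.

**Remark 3.2** (Size of the Gain). The bound can be read off the population Lasso path. Suppose that $\Sigma_+=\Sigma_-$, and for $0<t\le M_0^{-1/2}$ define
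$$\sigma^2(t)=\min\{|a|_+^2:a_0=1,\ |a|_M\le t^{-2}\}.$$
This is the smallest residual variance that can be achieved with an $\ell_1$ budget of $t^{-2}$.

**Lemma 3.3.** *Let $\Sigma$ be admissible with $\Sigma_+=\Sigma_-$ nonsingular.*

*(a) Up to universal constant factors,*
$$H(\Sigma)\asymp\mathcal J^{-2/5},\qquad\mathcal J=\int_0^{M_0^{-1/2}}\frac{dt}{\sigma^2(t)}.$$

*(b) Let $\kappa=\max_{k\ge1}|\Sigma_{+,0k}|$. For a constant $C$ depending only on $\Lambda$,*
$$\kappa^{5/2}/C\le H(\Sigma,\emptyset)-H(\Sigma)\le C\kappa^{1/2}.$$

By part (a), observations closer to the cutoff can afford a larger Lasso budget. By part (b), covariates help asymptotically if and only if at least one of them has a non-vanishing covariance with the outcome. A large joint $R^2$ is not enough.

**Remark 3.4** (Role of the Lasso). In the setting of Lemma 3.3, applying the best scalar kernel to $Y-Z^\top\gamma$ yields the constant
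$$H_*\Big(M_0+\sum_{k\ge1}M_k|\gamma_k|\Big)^{1/5}\operatorname{Var}(Y-Z^\top\gamma\,|\,X=0)^{2/5}\tag{3.2}$$
in place of $H(\Sigma)$. Its minimum is $H_*Q^{-2/5}$ with $Q=\sup_tt/\sigma^2(t)$, and it is attained on the Lasso path without refitting.

Let $R^2$ be the population coefficient of determination at the cutoff. Then $\sigma^{-2}(t)\le\min\{Q/t,\ 1/((1-R^2)\Sigma_{+,00})\}$ and $Q\ge M_0^{-1/2}/\Sigma_{+,00}$. Integration gives $\mathcal J\le Q(1-\log(1-R^2))$. A single Lasso adjustment with a suitable penalty therefore loses at most a universal multiple of $(1-\log(1-R^2))^{2/5}$.

### 3.3 Bounding the Curvature of the Adjusted Outcome

One might try to beat Theorem 1 by assuming that the biases of the covariates do not add up. The customary way is to bound the curvature of the conditional mean of $Y-Z^\top\gamma$, where $\gamma$ is the population regression coefficient.

Fix $\tilde M>0$ and $s=s_n\ge1$. Let $\mathcal S_n(s)$ contain the members of all classes $\mathcal G(\Sigma)$ that satisfy the following conditions:

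- $\Sigma_+=\Sigma_-$, with eigenvalues in $[1/\Lambda,\Lambda]$;
- $\gamma=\operatorname{Var}(Z|X)^{-1}\operatorname{Cov}(Z,Y|X)$ has at most $s$ nonzero entries;
- the covariate means are infinitely differentiable, including at the cutoff;
- $\mathbb E(Y-Z^\top\gamma|X=x)$ has second derivative bounded by $\tilde M$ on both sides.

Write $\sigma^2=\operatorname{Var}(Y-Z^\top\gamma|X)$.

**Theorem 2.** *Suppose that $\log p=o(n)$.*

*(a) If $s^2\log(2p)/n\to0$, there is an interval that is honest over $\mathcal S_n(s)$ and has length at most $(\bar\ell+o_P(1))H_*\tilde M^{1/5}\sigma^{4/5}\rho_n$ along every sequence in this class.*

*(b) Suppose that $s^2\log p/n\to\infty$ and $p\ge n^{1+\nu}$ for some $\nu>0$. Let $\Sigma_{n,+}=\Sigma_{n,-}$ have eigenvalues in $[2/\Lambda,\Lambda/2]$ and a coefficient $\gamma$ with at most $s/2$ nonzero entries. Suppose that at least $p/2$ covariates have unit variance and are uncorrelated with all other coordinates of $W$. Then every interval that is honest over $\mathcal S_n(s)$ has asymptotic length at least $\underline\ell H(\Sigma_n)\rho_n$ under $P^0_{\Sigma_n}$.*

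The length in (a) is the one obtained when the adjusted outcome is observed, and its constant tends to zero with $\tilde M$. The lower bound in (b) does not involve $\tilde M$. It applies even if the actual $\gamma$ is very sparse, because what matters is the sparsity level for which coverage is required. The conditions of Kreiß and Rothe (2023) fall under case (a).

### 3.4 Invalid Covariates

Let $\mathcal P_n(q)$ contain the distributions that satisfy our assumptions after some set of at most $q$ covariates is removed. Nothing is assumed about the removed covariates. They may jump at the cutoff, have heavy tails, or be copies of the outcome.

Let $H_r(\Sigma)$ be the largest value of $H(\Sigma,J)$ over sets $J$ that omit at most $r$ of the covariates described by $\Sigma$.

**Theorem 3.** *Suppose that $\log p=o(n)$, and let $q=q_n\ge1$ be arbitrary.*

*(a) For each $\varepsilon>0$ there are integers $N$ and $K$, depending only on $\varepsilon,\alpha,\Lambda$, such that the interval (2.5) is honest over $\mathcal P_n(q)$. Along any sequence in this class, with probability tending to one, its length is at most*
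$$(\bar\ell+\varepsilon)\,H_{Kq}(\Sigma_n)\rho_n,$$
*where $\Sigma_n$ is the covariance pair of the outcome and the valid covariates.*

*(b) For any admissible $\Sigma_n$ describing all $p$ covariates, every interval that is honest over $\mathcal P_n(q)$ has asymptotic length at least $\underline\ell H_q(\Sigma_n)\rho_n$ under $P^0_{\Sigma_n}$.*

**Remark 3.5** (No Search Penalty). The class $\mathcal P_n(q)$ is a union of $\binom pq$ models. In general, estimating a linear functional over a union can cost a factor that grows with the logarithm of the number of models (Cai and Low, 2004). No such factor appears here.

The two parts of Theorem 3 match, up to the ratio $\underline\ell/\bar\ell$, whenever $H_{Kq}-H_q\to0$ for every fixed $K$. A large gap is exceptional, since $H_r$ is monotone in $r$ and bounded. For any $\Sigma$, we have $H_{Kq}-H_q\le\varepsilon$ for all but $O(1/\varepsilon)$ of the values $q=1,K,K^2,\dots$

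## 4 Examples

In all examples, $M_k=1$, $\Sigma_+=\Sigma_-$ and $\alpha=0.05$.

**Example 1** (Many Weak Covariates). Let all variables have unit variance and let the covariates be independent. Suppose that $s_0\to\infty$ of them have coefficient $R/\sqrt{s_0}$, with $R\in(0,1)$ fixed, and the others have coefficient zero. By Lemma 3.3(b), $H(\Sigma)\to H_*$, so it is efficient to ignore the covariates. For the variance-minimizing adjustment, the constant (3.2) diverges like $s_0^{1/10}$.

Now also assume $\tilde M=1$, and let $R^2=1/2$. Under Theorem 2(a), the interval without covariates can be shortened by the factor $(1-R^2)^{2/5}\approx0.76$. Under Theorem 2(b), no factor below about $0.96$ is possible, however slowly $s_0$ grows.

**Example 2** (Many Proxies). Let the errors be $U_k=V+V_k$ for $k=0,\dots,p$, with $V,V_0,\dots,V_p$ independent standard normal and $p\to\infty$. All regression coefficients are equal, and the largest eigenvalue diverges. Here $H(\Sigma,J)$ depends only on $|J|$ and decreases to a limit, which lies strictly below $H(\Sigma,\emptyset)$ by Lemma 3.3(b). By Theorem 3, this gain can be retained with arbitrarily small loss when any $o(p)$ of the proxies are invalid.

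**Example 3** (A Few Strong Covariates). Let the covariates be independent, with at most $q$ of them related to the outcome. Then $H_q(\Sigma)=H(\Sigma,\emptyset)$. Consider any procedure that is honest against $q$ invalid covariates, including any based on balance tests. At $P^0_\Sigma$, where all covariates are in fact valid, it improves on ignoring the covariates by at most about four percent.

## 5 Concluding Remarks

When smoothness is imposed variable by variable, efficient honest inference requires no sparsity and tolerates exponentially many covariates. Redundancy among the covariates, which sparse methods treat as an obstacle, is what protects the gains against invalid covariates.

Our results are asymptotic, and the constants $K$ produced by the proofs are large. The program behind (2.5) is combinatorial, and we make no claim about its computational cost. We have not determined the exact bound when $s^2\log p\asymp n$ in Theorem 2, or the smallest possible $K$ in Theorem 3.

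## Appendix A: Proofs

### A.1 Notation and Overview

We write $C$ for constants that depend only on $\Lambda$, and use subscripts to indicate further dependence. The vector $e_0$ is the unit vector of the outcome coordinate, and we often abbreviate $H=H(\Sigma)$. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Minimizers are chosen measurably. Admissibility gives
$$|a_0|\le C|a|_\pm,\qquad|a|_\pm\le C|a|_\mp,\qquad|a|_\pm\le C|a|_1,\qquad|a|_1\le C|a|_M.\tag{A.1}$$

The dilation $F\mapsto tF(\cdot/t)$ preserves $\mathcal F_1$, multiplies $B$ by $t^2$, and multiplies $S$ by $t^{-1/2}$. Optimizing over $t$ shows that
$$\inf_{F\in\mathcal F_1}\{B(F)+\delta S(F)\}=c(\delta)H.\tag{A.2}$$

We also have $1/C\le H\le C$. For the upper bound, use a fixed $F$ without covariates. For the lower bound, Taylor's formula and (A.1) give $|F_{+,0}(u)+u|\le Cu^{3/2}S(F)$ on $\mathcal F_1$. Integrating yields $t^2\le C(B+t^{5/2}S)$ for all $t>0$, and we take $t=(B/S)^{2/5}$.

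Section A.2 proves four lemmas, of which Lemma A.1 is the central one. Sections A.3 to A.6 deduce the results of the main text.

### A.2 Preliminary Results

Call $F\in\mathcal F$ *$K$-regular* if it has at most $K$ nonzero coordinates, vanishes outside $[0,K]$, and all coordinates of $F''$ and $F'''$ are bounded by $K$.

**Lemma A.1** (Dimension-Free Reduction). *For each $\varepsilon\in(0,1)$ there is $K=K(\varepsilon,\Lambda)$ such that, for every $p$ and every admissible $\Sigma$, some $K$-regular $F\in\mathcal F_1$ satisfies $B(F)\le H+\varepsilon$ and $S(F)\le H+\varepsilon$.*

*Proof.* By dilation, start from $F\in\mathcal F_1$ with $B(F)=S(F)\le H+\varepsilon/5$. We modify $F$ in four steps, each of which increases $B$ and $S$ by at most $\varepsilon/5$. Let $m$ be a large integer depending only on $\varepsilon$ and $\Lambda$.

*Step 1: Removing small scales.* Put $\phi=|F_+''|_++|F_-''|_-$ and $E(r)=\int_0^{2r}\phi$. Hardy's inequality states that $\int_0^\infty(u^{-1}\int_0^u\phi)^2du\le4\int_0^\infty\phi^2$. The interval $[2r,4r]$ contributes at least $E(r)^2/(8r)$ to the left side. Hence
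$$\sum_{r=2^{-1},2^{-2},\dots}\Big(\frac{E(r)^2}{r}+\int_r^{2r}|F_+|_M\Big)\le C.$$
Choose $r\in\{2^{-1},\dots,2^{-m}\}$ whose summand is at most $C/m$, and set
$$v=\frac{2}{3r^2}\int_r^{2r}F_+(u)\,du.$$
Then $r^2|v|_M\le C/m$.

Since $|F_+(u)-uF'(0)|_+\le uE(r)$ on $[0,2r]$, we have $|v-F'(0)|_+\le E(r)$. By (A.1), it follows that $|v-F'(0)|_-\le CE(r)$ and $|v_0+1|\le C/\sqrt m$. The functions $G_d(u)=F_d(u)-uv$ therefore satisfy $|G_d'|_d\le CE(r)$ and $|G_d|_d\le CrE(r)$ on $[0,2r]$.

Define
$$\tilde F_d(u)=F_d(u)-\chi(u/r)G_d(u)=(1-\chi(u/r))F_d(u)+\chi(u/r)uv.$$
The second expression gives $B(\tilde F)\le B(F)+C/m$. The first gives
$$\tilde F_d''=(1-\chi)F_d''-2r^{-1}\chi'G_d'-r^{-2}\chi''G_d,$$
so $S(\tilde F)\le S(F)+CE(r)/\sqrt r\le S(F)+C/\sqrt m$. Replace $F$ by $-\tilde F/v_0$. This function lies in $\mathcal F_1$ and is linear on $[0,2^{-m}]$.

*Step 2: Smoothing.* Let $\varphi$ be a smooth probability density supported in $[1,1+1/m]$, and put $\bar F(u)=\int\varphi(t)\,tF(u/t)\,dt$. Then $\bar F\in\mathcal F_1$ is linear on $[0,2^{-m}]$. By convexity, $B(\bar F)\le(1+1/m)^2B(F)$ and $S(\bar F)\le S(F)$.

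The substitution $y=u/t$ gives $\bar F(u)=\int(u/y)^2\varphi(u/y)F(y)\,dy/y$, where $u/2\le y\le u$. Differentiating under the integral, we obtain
$$|\bar F_{d,k}^{(j)}(u)|\le C_m\,u^{-1-j}\int_0^\infty|F_{d,k}|,\qquad0\le j\le3.\tag{A.3}$$
The integrals on the right sum to at most $C$ over $d$ and $k$.

*Step 3: Removing large scales.* Replace $F$ by $\chi(\cdot/A)\bar F$ with $A\ge1$. This does not increase $B$. By (A.3), the new second derivative equals $\chi(\cdot/A)\bar F''$ plus terms supported on $[A,2A]$ with $\ell_1$ norm at most $C_mA^{-3}$. So $S$ increases by at most $C_mA^{-5/2}$, and we fix $A$ accordingly.

Let $\omega_k=\max_d\sup_u(|F_{d,k}''|+|F_{d,k}'''|)$. By (A.3) and linearity near zero, $\sum_k\omega_k\le C_\varepsilon$.

*Step 4: Sampling covariates.* We use Maurey's argument (Pisier, 1981). Keep each covariate independently with probability $\pi_k=\min\{1,\theta\omega_k\}$, and divide the kept coordinates by $\pi_k$. The result $F^*$ lies in $\mathcal F_1$, and $\mathbb EB(F^*)=B(F)$. By independence,
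$$\operatorname{Var}B(F^*)+\mathbb E\,S(F^*-F)^2\le C_\varepsilon\sum_{k:0<\pi_k<1}\frac{\omega_k^2}{\pi_k}\le\frac{C_\varepsilon}{\theta}.$$
The expected number of kept covariates is at most $C_\varepsilon\theta$.

Take $\theta$ large, depending only on $\varepsilon$ and $\Lambda$. By Markov's inequality, some realization increases $B$ and $S$ by at most $\varepsilon/5$ and keeps at most $3C_\varepsilon\theta$ covariates. Its derivative bounds are $\omega_k/\pi_k=\max\{\omega_k,1/\theta\}$, so it is $K$-regular. ∎

For an array $a$, write $S_n(a)^2=\sum_i|a_i|_{D_i}^2$. In the next lemma, arrays are supported on $\{|X_i|\le Kh\}$.

**Lemma A.2** (Discretization). *Fix $K$. With probability tending to one, there is a linear map $F\mapsto a(F)$, depending only on the $X_i$ and acting separately on each coordinate, with the following properties. If $F\in\mathcal F_1$ is $K$-regular, then $a(F)$ satisfies (2.1) and $\max_i|a_i|_1\le C_K/(nhf_X(0))$. Uniformly over $p$, admissible $\Sigma$ and $K$-regular $F\in\mathcal F$,*
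$$h^{-2}\hat B(a(F))=B(F)+o_P(1),\qquad h^{-2}S_n(a(F))=f_X(0)^{-1/2}S(F)+o_P(1).$$

*Proof.* Let $u_i=|X_i|/h$. Let $\Pi_d$ put mass $1/(nhf_X(0))$ on each $u_i\le K$ with $D_i=d$. By Chebyshev's inequality and monotonicity,
$$\epsilon_n=\max_d\sup_{t\le K}|\Pi_d[0,t]-t|=o_P(1).$$
By integration by parts, the integrals of a Lipschitz function on $[0,K]$ against $\Pi_d$ and against Lebesgue measure differ by at most $\epsilon_n$ times the sum of its supremum and its total variation.

Set
$$a_i=\frac{D_i\,(F_{D_i}''(u_i)+v_{D_i}+w_{D_i}u_i)}{nhf_X(0)}\,\mathbb 1(u_i\le K).$$
Choose the vectors $v_d,w_d$ so that the integrals of $F_d''+v_d+w_du$ against $d\Pi_d$ and $u\,d\Pi_d$ equal $\int F_d''=-F'(0)$ and $\int uF_d''=0$, respectively. The matrix of this $2\times2$ system converges to an invertible limit, so $|v_d|_1+|w_d|_1\le C_K\epsilon_n$. This gives (2.1) and the bound on $|a_i|_1$.

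Since $F_d(t)=\int(u-t)_+F_d''(u)\,du$, the inner sum in (2.2) at $x=ht$ equals $\pm h(F_d(t)+O(\epsilon_n))$ in $\ell_1$ norm for $t\le K$. It vanishes for $t>K$. This proves the claim on $\hat B$. The claim on $S_n$ follows by integrating $|F_d''|_d^2$ against $\Pi_d$ and using $nh=h^{-4}$. ∎

Take $F$ from Lemma A.1, dilate it by $tf_X(0)^{-1/5}$, and apply Lemma A.2. For all fixed $t,\varepsilon>0$, with probability tending to one, we obtain an array that satisfies (2.1) and
$$\hat B(a)\le(t^2+\varepsilon)H\rho_n,\qquad S_n(a)\le(t^{-1/2}+\varepsilon)H\rho_n.\tag{A.4}$$
If $\log p=o(n)$, then $L\to\infty$ and this array is eventually feasible.

Let $\mathcal A$ be the $\sigma$-field generated by all the $X_i$ and all data outside the window. Put $\zeta(a)=\sum_ia_i^\top U_i$ and $V(a)=\sum_ia_i^\top\Sigma(X_i)a_i$. The next lemma uses the fact that entrywise covariance errors control quadratic forms on $\ell_1$ balls, as in Greenshtein and Ritov (2004).

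**Lemma A.3** (Sampling Error). *Let $\log p=o(n)$ and $P_n\in\mathcal P_n$. Uniformly over arrays with $\max_i|a_i|_1\le2L/(nh)$, both $\hat S(a)^2$ and $V(a)$ equal $S_n(a)^2+o_P(1/(Lnh))$. Uniformly over feasible arrays, $S_n(a)^{-2}=O_P(Lnh)$. For any $\mathcal A$-measurable feasible array,*
$$\sup_x\big|P_n\big(\zeta(a)\le x\hat S(a)\,\big|\,\mathcal A\big)-\Phi(x)\big|=o_P(1).$$

*Proof.* We have $b\to0$, $L=O(n^{1/60})$ and $Lh/b=O(n^{-1/60})$. Each $\hat\Sigma_d$ is therefore computed from a number of observations of exact order $nb$, in probability. Among these observations, the conditional means and covariances are within $\Lambda b$ of their limits entrywise.

The products $U_kU_l$ are conditionally sub-exponential by (TB). Bernstein's inequality and a union bound show that the largest entry of $|\hat\Sigma_d-\Sigma_d|$ is
$$O_P\big(b+\sqrt{\log(2p)/(nb)}\big)=O_P(b).$$
The same bound holds for $\Sigma(X_i)-\Sigma_{D_i}$ in the window, which contains $n_0=O_P(Lnh)$ observations. Both approximation errors are thus at most
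$$O_P(b)\sum_i|a_i|_1^2=O_P(bL^4)/(Lnh),$$
and $bL^4\to0$.

For feasible arrays, (2.1) and the Cauchy–Schwarz inequality give $S_n(a)^2\ge\sum_ia_{i0}^2/\Lambda\ge1/(\Lambda n_0)$. Hence $\hat S(a)^2/V(a)\to1$ in probability.

Given $\mathcal A$, the terms $a_i^\top U_i$ are independent and centered, with third absolute moments at most $C|a_i|_1^3$. The Lyapunov ratio is therefore
$$O_P\big(n_0^{5/2}L^3/(nh)^3\big)=O_P\big(L^{11/2}(nh)^{-1/2}\big)=o_P(1).$$
The Berry–Esseen theorem completes the proof. ∎

**Lemma A.4** (Least Favorable Means). *Fix $\delta,\eta>0$ and $0<t<c(\delta)$. There is $A<\infty$ such that, for every sequence of admissible pairs, there are functions $g(u)=\Sigma_{\operatorname{sign}u}^{1/2}\,\xi(u)$ on $\mathbb R$, depending on $n$, with the following properties.*

*(i) The function $g$ vanishes outside $[-A,A]$. On both sides of zero, $|g_k|+|g_k'|\le A$ and $|g_k''|\le M_k$.*

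*(ii) The jump satisfies $h^2(g(0+)-g(0-))=tH\rho_ne_0$.*

*(iii) We have $f_X(0)\int|\xi|_2^2\le\delta^2$.*

*(iv) With $\Delta_n^2=h^4\sum_i|\xi(X_i/h)|_2^2$, we have $\limsup_nP(\Delta_n>\delta+\eta)\le\eta$.*

*Proof.* Let $\delta_0=\delta/\sqrt{f_X(0)}$. By (A.2) and homogeneity,
$$-c(\delta_0)H\,e_0^\top F'(0)\le B(F)+\delta_0S(F)\quad\text{on }\mathcal F.$$
Embed $\mathcal F$ in $L^1\times L^2$ by $F\mapsto(F_d,\Sigma_d^{1/2}F_d'')_{d=\pm}$. The Hahn–Banach theorem yields functions $w_d$ with $|w_{d,k}|\le M_k$, and $g_d=\Sigma_d^{1/2}\xi_d$ with $\sum_d\int|\xi_d|_2^2\le\delta_0^2$, such that
$$-c(\delta_0)H\,e_0^\top F'(0)=\sum_d\int_0^\infty(g_d^\top F_d''-w_d^\top F_d)\quad\text{on }\mathcal F.$$

Taking $F$ supported away from zero shows that $g_d''=w_d$ in the sense of distributions. So $g_d$ has a version with Lipschitz derivative, and integration by parts gives
$$\sum_d\int_0^\infty(g_d^\top F_d''-g_d''^\top F_d)=-(g_+(0)+g_-(0))^\top F'(0).\tag{A.5}$$
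As $F'(0)$ is arbitrary, $g_+(0)+g_-(0)=c(\delta_0)He_0$. Define $g(u)=\pm g_\pm(|u|)$ for $\pm u>0$. Its jump is $c(\delta_0)He_0=h^{-2}c(\delta)H\rho_ne_0$.

Each coordinate satisfies $\int g_k^2\le\Lambda\delta_0^2$. On any unit interval on one side of zero, it is also within $\Lambda$ of a linear function. Hence $|g_k|+|g_k'|\le C_{\delta_0}$.

For small $\varepsilon>0$, multiply $g$ by $(1-\varepsilon)\chi(2|u|/A)$. The second derivatives are then at most $(1-\varepsilon)(M_k+C_{\delta_0}/A)$, which is at most $M_k$ for large $A$. This proves (i) and (iii), and it proves (ii) with $(1-\varepsilon)c(\delta)$ in place of $t$.

For (iv), note that $\mathbb E\Delta_n^2=\int|\xi(u)|_2^2f_X(hu)\,du\le\delta^2+o(1)$. We obtain concentration from a matching lower bound. Apply (A.4) with dilation parameter $(\delta/4)^{2/5}$. With probability tending to one, there is an array satisfying (2.1) with
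$$\hat B(a)\le(\tfrac15+\varepsilon)c(\delta)H\rho_n,\qquad\delta S_n(a)\le(\tfrac45+\varepsilon)c(\delta)H\rho_n.$$
Applying (2.2) to $\mu(x)=h^2g(x/h)$ and using the Cauchy–Schwarz inequality gives
$$(1-\varepsilon)c(\delta)H\rho_n\le\hat B(a)+S_n(a)\Delta_n.$$
So $\Delta_n\ge(1-4\varepsilon)\delta$ with probability tending to one. Consequently,
$$\mathbb E\big(\Delta_n^2-(1-4\varepsilon)^2\delta^2\big)_+\le8\varepsilon\delta^2+o(1).$$
Markov's inequality gives (iv) if $\varepsilon$ is small. Finally, we take $\varepsilon$ so small that $(1-\varepsilon)c(\delta)\ge t$, and scale $g$ down to obtain (ii). ∎

### A.3 Proof of Theorem 1

*Part (a).* By Lemma A.3, the array in (A.4) also satisfies $\hat S(a)\le(t^{-1/2}+2\varepsilon)H\rho_n$ with probability tending to one. Since $t$ and $\varepsilon$ are arbitrary,
$$\mathcal R(\hat B,\hat S)\le\Big(\inf_t\mathcal R(t^2,t^{-1/2})+o_P(1)\Big)H\rho_n.$$
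The infimum is $\bar\ell/2$ for the two-sided criterion and $2c(z/2)$ for the one-sided criterion.

By (2.2), $\hat\tau-\tau$ is the sum of $\zeta(\hat a)$ and an $\mathcal A$-measurable term bounded by $\hat B$. Lemma A.3 therefore gives asymptotic coverage along every sequence $P_n$, which is honesty.

The excess length is at most $2\hat B+z_{1-\alpha}\hat S-\zeta(\hat a)$. It is thus at most $(1+\varepsilon)(2\hat B+z\hat S)$ with limiting probability at least $\Phi(z_\beta+\varepsilon z)>\beta$. This proves (3.1).

*Part (b).* We use the following testing bound. Let $P,P'\in\mathcal G(\Sigma_n)$, and let $\Delta$ be the Mahalanobis distance between the two conditional laws of the sample given the $X_i$. If $\limsup P(\Delta>x)\le\eta$ and events $E_n$ satisfy $\limsup P(E_n)\le\alpha$, then
$$\limsup_nP'(E_n)\le\Phi(x-z_{1-\alpha})+\eta.\tag{A.6}$$
This follows from the Neyman–Pearson lemma given the $X_i$, together with the concavity of $y\mapsto\Phi(\Phi^{-1}(y)+x)$.

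For $g$ from Lemma A.4, let $P^\pm$ be the Gaussian laws with means $\pm h^2g(x/h)$. They belong to $\mathcal G(\Sigma_n)$ for large $n$ and have $\tau=\pm tH\rho_n$. They are within distance $\Delta_n$ of $P^0_{\Sigma_n}$ and within $2\Delta_n$ of each other.

For a one-sided interval, take $\delta<z/2$. The event $E_n=\{\hat c>-tH\rho_n\}$ has limiting probability at most $\alpha$ under $P^-$. For small $\eta$, (A.6) gives $\limsup P^+(E_n)<\beta$. So the $\beta$ quantile of $\tau-\hat c$ under $P^+$ is eventually at least $2tH\rho_n$. Now let $t\uparrow c(z/2)$.

For a general interval, apply (A.6) to $E_n=\{\pm tH\rho_n\notin\mathcal C_n\}$ with $P=P^\pm$ and $P'=P^0_{\Sigma_n}$. Letting $\eta\downarrow0$ and $\delta\downarrow c^{-1}(t)$ gives
$$\liminf_nP^0_{\Sigma_n}(\pm tH\rho_n\in\mathcal C_n)\ge\Phi(z_{1-\alpha}-c^{-1}(t)).\tag{A.7}$$
Following Pratt (1961), integrate over $t\in(0,A)$ and use Fatou's lemma:
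$$\liminf_n\mathbb E\min\Big\{\frac{|\mathcal C_n|}{H\rho_n},2A\Big\}\ge2\int_0^A\Phi(z_{1-\alpha}-c^{-1}(t))\,dt.$$
The right side tends to $\underline\ell$ as $A\to\infty$.

*Part (c).* Pass to a subsequence and fix $r\in(0,1/2)$ such that $(1-r^2)^{-n}/p\to0$. Let $\Sigma^{(k)}$ be the identity matrix on both sides, except for a correlation $r$ between the outcome and covariate $k$. Let $H^\emptyset$ be the common value of $H(\Sigma^{(k)},\emptyset)$. By Lemma 3.3(b), $H^\emptyset-H(\Sigma^{(k)})$ is bounded away from zero.

Construct $P^\pm$ as in the one-sided case of (b) for the outcome alone, and add independent standard normal covariates. Obtain $P_k^+\in\mathcal G(\Sigma^{(k)})$ from $P^+$ by replacing $Z_k$ with $rU_0+\sqrt{1-r^2}\,Z_k$.

Under $P^+$, the sample likelihood ratios of the $P_k^+$ are conditionally independent with mean one, given the $(X_i,Y_i)$. Each has second moment $(1-r^2)^{-n}$. Their average therefore has variance at most $(1-r^2)^{-n}/p\to0$.

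Hence $\min_kP_k^+(E_n)\le P^+(E_n)+o(1)<\beta$ for large $n$. Under some $P_k^+$, the $\beta$ quantile of excess length is then at least $2tH^\emptyset\rho_n$. For $t$ close to $c(z/2)$, this contradicts (3.1). ∎

### A.4 Proof of Theorem 2

*Part (a).* We identify $\Sigma$ with its common component. Sort the observations with $X_i>Lh$ and form disjoint pairs of neighbors. Let $\tilde\Sigma$ be the average of $(W_i-W_j)(W_i-W_j)^\top/2$ over these pairs, whose number is of exact order $n$ in probability. Put $\lambda_0=\sqrt{\log(2p)/n}$.

The gaps within pairs sum to at most one and the slopes are bounded. The conditional means thus contribute $O_P(\lambda_0/\sqrt n)$ uniformly to the entries of $\tilde\Sigma$. Also, $|\gamma|_1\le\Lambda\sqrt s=O(\sqrt n)$. Bernstein's inequality for products of Gaussian variables gives
$$\max_{k,l}|\tilde\Sigma_{kl}-\Sigma_{kl}|=O_P(\lambda_0),\qquad|\tilde\Sigma_{ZY}-\tilde\Sigma_{ZZ}\gamma|_\infty=O_P(\lambda_0).$$

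Let $\lambda=\sqrt{\lambda_0/s}$, so that $\lambda/\lambda_0\to\infty$ and $s\lambda\to0$. Let $\hat\gamma$ be the Dantzig selector (Candès and Tao, 2007), which has the smallest $\ell_1$ norm subject to $|\tilde\Sigma_{ZY}-\tilde\Sigma_{ZZ}\hat\gamma|_\infty\le\lambda$.

With probability tending to one, $\gamma$ satisfies this constraint, so $|\hat\gamma|_1\le|\gamma|_1$. Then $v=\hat\gamma-\gamma$ satisfies $|v|_1\le2\sqrt s\,|v|_2$, and
$$\frac{|v|_1^2}{4s\Lambda}\le v^\top\Sigma_{ZZ}v\le2\lambda|v|_1+O_P(\lambda_0)|v|_1^2.$$
It follows that $|v|_1=O_P(s\lambda)$.

The vector $\hat\gamma$ is $\mathcal A$-measurable. Given $\mathcal A$, the conditional mean of $Y-Z^\top\hat\gamma$ in the window has jump $\tau$. With probability tending to one, its curvature is at most $\tilde M+\sqrt{s\lambda}$. Its conditional variance is $\sigma^2+o_P(1)$, and the quadratic form of $\tilde\Sigma$ at $(1,-\hat\gamma^\top)^\top$ estimates this variance with error $O_P(s\lambda_0)$.

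Apply step 2 of Section 2.2 to this outcome, without covariates, using this curvature bound and variance estimate. The argument for Theorem 1(a) gives the claim.

*Part (b).* Fix $\delta>0$ and $0<t<c(\delta)$. We construct a law $P^+\in\mathcal G(\Sigma_n)$ with $\tau=tH\rho_n$ whose distance from $P^0_{\Sigma_n}$ is at most $\delta$ with probability tending to one. We then show that its sample law is within $o(1)$ in total variation of a mixture over members of $\mathcal S_n(s)$ with the same $\tau$.

Any honest interval then covers $tH\rho_n$ under $P^+$ with probability at least $1-\alpha-o(1)$. The construction also works with the opposite sign, so (A.7) and the conclusion follow. Mixtures over random supports are a standard device (Baraud, 2002; Cai and Guo, 2017). Here they serve to hide curvature.

*Step 1: A smooth alternative.* Choose $\delta_1<\delta$ with $t<c(\delta_1)$, and take $g$ from Lemma A.4 for $\delta_1$. Let $I$ index the $p'\ge p/2$ uncorrelated covariates. Set $g_k=0$ for $k\in I$, and replace $g$ by its odd part. Properties (i) to (iii) are preserved.

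Let $2\theta e_0$ be the jump of $g$, and note that $\theta$ is bounded. The function $g-\theta e_0\operatorname{sign}$ is odd and continuous. The derivative of its $k$th coordinate is therefore $M_k$-Lipschitz on all of $\mathbb R$. For an even smooth density $\varphi$ supported on $[-r,r]$, put
$$\tilde g=\varphi*(g-\theta e_0\operatorname{sign})+\theta e_0\operatorname{sign}=\varphi*g+\theta e_0(\operatorname{sign}-\varphi*\operatorname{sign}).$$

By the first expression, $\tilde g$ has the same jump and curvature bounds as $g$, and its covariate coordinates are smooth. By the second, $\tilde\xi=\Sigma_n^{-1/2}\tilde g$ has $L^2$ norm at most $\|\xi\|_{L^2}+C\theta\sqrt r$. For fixed $r$, both $\sup|\tilde\xi|_2$ and the support of $\tilde\xi$ are bounded in $n$.

Fix $r$ small, and let $P^+$ have mean $h^2\tilde g(x/h)$. Its squared distance from $P^0_{\Sigma_n}$ has variance $O(h^4)$, and the limit superior of its mean is below $\delta^2$.

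*Step 2: Splitting the adjusted mean.* Let $m=(1,-\gamma^\top)\tilde g$. The $L^2$ norm of $(1,-\gamma^\top)g$ is at most $\sigma\|\xi\|_{L^2}$. So $m-\theta\operatorname{sign}$ is smooth, with derivatives up to order two bounded in $n$, regardless of $|\gamma|_1$.

Put $\bar m(u)=\theta\operatorname{sign}(u)\chi(|u|/A)$, with a fixed $A$ so large that $|\bar m''|\le\tilde M$. Then $\psi=m-\bar m$ is smooth on $\mathbb R$. Its support and its derivatives up to order two are bounded in $n$.

*Step 3: Hiding $\psi$ in many covariates.* Fix $c_1>0$ with $2c_1<\nu/(1+\nu)$. Let $A_n\to\infty$ with $A_n\le\log n$ and $A_n^2\log p/n\to0$. Set
$$\lambda^2=\frac{c_1\log p}{\sigma^2n},\qquad s'=\Big\lfloor\min\Big\{\frac s2,\,A_n\sqrt{\frac n{\log p}}\Big\}\Big\rfloor,\qquad w=\frac{\lambda\sigma^2}{1+\lambda^2\sigma^2s'}.$$
Then $\lambda^2s'\to0$ and $ws'\to\infty$.

Under $P^+$, the residual $\epsilon=Y-Z^\top\gamma-h^2m(X/h)$ is $\mathcal N(0,\sigma^2)$ and independent of $(X,Z)$. For $J\subset I$ with $|J|=s'$, obtain $Q_J$ from $P^+$ by adding
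$$\zeta=\lambda\epsilon+\frac{h^2\psi(X/h)}{ws'}$$
to every $Z_k$ with $k\in J$. This leaves $\tau$ unchanged and has the following effects:

- The covariance matrix changes by $O(\lambda\sqrt{s'})=o(1)$ in operator norm.
- The modified covariates have smooth means, with slopes and curvatures tending to zero.
- These covariates remain uncorrelated with the other covariates. They have covariance matrix $\mathrm{Id}+\lambda^2\sigma^2\mathbf 1\mathbf 1^\top$ and covariance $\lambda\sigma^2$ with $Y$. The regression coefficient therefore becomes $\gamma+w\mathbf 1_J$, which is $s$-sparse.
- The adjusted mean becomes $h^2(m-\psi)(x/h)=h^2\bar m(x/h)$.

Hence $Q_J\in\mathcal S_n(s)$ for large $n$.

*Step 4: Indistinguishability.* Condition on all data except the covariates in $I$. Since $\gamma$ vanishes on $I$, this fixes $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$. Let $J,J'$ be independent and uniformly distributed. One plus the conditional $\chi^2$ divergence of the mixture of the $Q_J$ from $P^+$ equals
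$$\mathbb E\exp(|\boldsymbol\zeta|_2^2\,|J\cap J'|)\le\Big(1+\frac{s'}{p'}e^{|\boldsymbol\zeta|_2^2}\Big)^{s'}\le\exp\Big(\frac{s'^2}{p'}e^{|\boldsymbol\zeta|_2^2}\Big).$$
The first inequality holds because a hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4).

We have $|\boldsymbol\zeta|_2^2=(c_1+o_P(1))\log p$, $s'^2\le n\log^2n$ and $n\le p^{1/(1+\nu)}$. The conditional divergence thus tends to zero in probability, and the total variation distance tends to zero. ∎

### A.5 Proof of Theorem 3

Trimming is a classical protection against contamination (see Lugosi and Mendelson, 2021). Building disjoint solutions one after another is a device from deletion-robust optimization (Orlin, Schulz and Udwani, 2018).

*Part (a), coverage.* Write $\eta=1/N$. Let $G$ be the $\mathcal A$-measurable set of indices $j$ for which $a^j$ uses only valid covariates. By disjointness, $G$ misses at most $q$ indices. Inequality (2.2) and Lemma A.3 apply to the arrays in $G$, because they involve only valid coordinates. For $j\in G$, write
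$$\hat\tau(a^j)=\tau+\beta_j+\zeta_j,$$
where $\zeta_j=\zeta(a^j)$, and $\beta_j$ is $\mathcal A$-measurable with $|\beta_j|\le\bar B$. Put $\beta_j=0$ for $j\notin G$, and let $\bar\beta$ be the average of all $Nq$ values.

Let $l=\min G$. Call $j$ *typical* if $j\in G$ and $|\zeta_j-\zeta_l|\le\eta\hat S(a^l)$. By (2.4) and Lemma A.3, uniformly over $j\in G$,
$$\operatorname{Var}(\zeta_j-\zeta_l|\mathcal A)\le(\eta^4+o_P(1))\hat S(a^l)^2.$$
The conditional expectation of the number of atypical $j\in G$ is therefore at most $q(\eta+o_P(1))$. With probability at least $1-\eta-o(1)$, there are thus at most $2q$ atypical indices in total.

On this event, all but $2q$ of the estimates lie in the interval $\mathcal I=\tau+\zeta_l\pm(\bar B+\eta\bar S)$. Clipping all estimates to $\mathcal I$ then leaves the trimmed mean unchanged. After clipping, the trimmed mean is within $4\eta|\mathcal I|$ of the ordinary mean. The ordinary mean is in turn within $\eta\bar S+2\eta|\mathcal I|$ of $\tau+\zeta_l+\bar\beta$. Hence
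$$|\hat\tau_{\rm trim}-\tau-\zeta_l-\bar\beta|\le13\eta(\bar B+\bar S).$$

By Lemma A.3, $|\zeta_l+\bar\beta|\le\operatorname{cv}_{\alpha-\eta}(\bar B,\bar S)$ with probability at least $1-\alpha+\eta-o(1)$. Combining the two events proves honesty.

*Part (a), length.* Fix $t$ and $N$ with $2\mathcal R_N(t^2,t^{-1/2})\le\bar\ell+\varepsilon/2$. Let $\epsilon>0$ be small, and let $K_0=K(\epsilon,\Lambda)$ be as in Lemma A.1.

Let $J_1$ be the set of valid covariates. Given $J_j$, let $F^j$ be the function that Lemma A.1 provides for this set, and obtain $J_{j+1}$ by removing the at most $K_0$ covariates that $F^j$ uses. The numbers $H(\Sigma,J_j)$ are nondecreasing and bounded by $C$. Among the first $\lceil C/\epsilon\rceil$ blocks of $Nq$ consecutive indices, there is thus one over which they increase by at most $\epsilon$.

Let $J$ be the first set of this block, and put $H'=H(\Sigma,J)$. Then $H'\le H_{Kq}(\Sigma)$ for $K=K_0N\lceil C/\epsilon\rceil$. The functions $F^j$ in the block use disjoint subsets of $J$, and satisfy $B(F^j),S(F^j)\le H'+2\epsilon$.

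For $j,l$ in the block, the midpoint $\bar F=(F^j+F^l)/2$ also uses only covariates in $J$, and $B(\bar F)\le H'+2\epsilon$. By the definition of $H'$,
$$S(\bar F)^4\ge H'^5/(H'+2\epsilon).$$
The case $j=l$ shows that $S(F^l)\ge1/C$. The parallelogram law gives
$$\tfrac14S(F^j-F^l)^2=\tfrac12S(F^j)^2+\tfrac12S(F^l)^2-S(\bar F)^2\le C\epsilon.$$
So $S(F^j-F^l)\le S(F^l)/(2N^2)$ once $\epsilon$ is small.

Dilate all $F^j$ by $tf_X(0)^{-1/5}$ and apply the linear map of Lemma A.2, with a regularity constant that also covers their differences. Lemmas A.2 and A.3 are uniform over such functions. With probability tending to one, the resulting arrays are therefore feasible, use disjoint covariates, and satisfy (2.4). They also satisfy
$$\bar B\le(1+C\epsilon)t^2H'\rho_n,\qquad\bar S\le(1+C\epsilon)t^{-1/2}H'\rho_n.$$
The minimizing family does at least as well, which gives the claim for small $\epsilon$.

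*Part (b).* Let $J$ attain $H_q(\Sigma_n)$. Construct $P^\pm$ as in Section A.3 for the outcome and the covariates in $J$. Given these variables and $X$, let the omitted covariates have the same conditional law as under $P^0_{\Sigma_n}$. The resulting laws belong to $\mathcal P_n(q)$, and their likelihood ratios with respect to $P^0_{\Sigma_n}$ are unchanged. So (A.7) holds with $H=H_q(\Sigma_n)$, and the conclusion follows as before. ∎

### A.6 Proof of Lemma 3.3

Write $\|v\|^2=v^\top\Sigma_+^{-1}v$ and
$$I=\inf\Big\{\int_0^\infty\|g\|^2:\ g(0)=e_0,\ |g_k''|\le M_k\Big\}.$$
Consider functions on $\mathbb R$ that satisfy the curvature bounds on both sides, jump only in the outcome coordinate, and have $\int\|g\|^2\le\delta^2$. Their largest possible jump is $c(\delta)H$. The Hahn–Banach step in Lemma A.4 attains this value, and (A.5) with (A.2) shows that it cannot be exceeded.

Passing to odd parts and rescaling by $g\mapsto r^2g(\cdot/r)$ shows that the largest jump also equals $2(\delta^2/(2I))^{2/5}$. So $H$ is a universal multiple of $I^{-2/5}$.

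*Part (a).* We show that $I\asymp\mathcal J$, adapting the trace method of Lions and Peetre (1964). Let $g$ satisfy the constraints in the definition of $I$, and let $a$ attain $\sigma^2(t)$. Bounding a second difference gives
$$a^\top(2g(t/2)-g(t))\ge1-t^2|a|_M/4\ge3/4.$$
Hence $\|2g(t/2)-g(t)\|\ge3/(4\sigma(t))$. Squaring and integrating gives $16I\ge(9/16)\mathcal J$.

Conversely, put $1/\sigma(t)=0$ for $t>M_0^{-1/2}$. Every vector $a$ satisfies
$$a_0\le|a|_+/\sigma(t)+t^2|a|_M.$$
Indeed, if $a_0=1$, then either $|a|_M>t^{-2}$ or $|a|_+\ge\sigma(t)$. The right side is the support function of the sum of a ball and a box. So $e_0=v_t+w_t$ with $\|v_t\|\le1/\sigma(t)$ and $|w_{t,k}|\le M_kt^2$. We take the $v_t$ of minimal norm, which is continuous in $t$.

For a smooth density $\varphi$ supported on $[1,2]$, put $g(u)=\int\varphi(y)v_{uy}\,dy$. By Jensen's inequality, $\int\|g\|^2\le\mathcal J$. Moreover,
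$$e_0-g(u)=\int u^{-1}\varphi(t/u)w_t\,dt.$$
Therefore $g(0)=e_0$ and $|g_k''|\le C_0M_k$ for a universal constant $C_0$. The function $g(\cdot/\sqrt{C_0})$ shows that $I\le\sqrt{C_0}\,\mathcal J$.

*Part (b).* Let $v=\Sigma_+e_0/\Sigma_{+,00}$, and let $I_\emptyset$ be the value of $I$ without covariates. Every vector $g$ has the orthogonal decomposition
$$\|g\|^2=g_0^2/\Sigma_{+,00}+\|g-g_0v\|^2.$$
The last term is at least $(g_k-v_kg_0)^2/\Lambda$ for each $k\ge1$. The function $g_k-v_kg_0$ starts at $-v_k$ and has curvature at most $C$. The second-difference argument from part (a) shows that its squared integral is at least $|v_k|^{5/2}/C$. Thus $I\ge I_\emptyset+\kappa^{5/2}/C$.

For the other direction, we may assume that $\kappa$ is small and positive, since $g=g_0v$ settles the case $\kappa=0$. Given $g_0$ that satisfies the constraints for $I_\emptyset$, put
$$g=g_0v+(e_0-v)\chi(\cdot/r).$$
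Then $g(0)=e_0$. The covariate coordinates have curvature at most $C\kappa(1+r^{-2})$, which is at most $M_k$ when $r$ is a large multiple of $\sqrt\kappa$. Since $\|e_0-v\|^2\le\|e_0\|^2\le\Lambda$, we obtain
$$I\le I_\emptyset+2\Lambda r\le I_\emptyset+C\sqrt\kappa.$$
Both $I$ and $I_\emptyset$ lie in $[1/C,C]$, so these bounds carry over to $H$. ∎
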